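# Non-specific reinforcement in the committee machine – and the limits of indiscriminate replay

Claude

*Autonomous unpublished manuscript*

**A single neuron can learn a classification when it is told only how many of its recent answers were wrong. The Association-Reinforcement (AR) Hebb rule of Kühn and Stamatescu does this by strengthening each of the neuron's own associations and later weakening all of them in proportion to the error [1, 2]. Its authors asked whether the rule can also train a committee, whose majority vote conceals which member was at fault. We answer this for Gaussian patterns, constant positive learning rates, and a teacher of $K$ orthonormal members with at least $2K+2$ inputs. For every odd $K\ge3$, every bag size and every initial condition, the generalization error almost surely fails to converge to zero. We then find how selective the replay has to be. If each member replays only the patterns on which its own normalized potential was at most $\delta$ in magnitude, the teacher's local stability has a threshold at $\delta\simeq0.593/\sqrt K$, which is sharp as $K\to\infty$. The graded committee, which outputs the sum of the votes, was simulated successfully in [1] for $K=3$. With absolute-error feedback and indiscriminate replay, its teacher is locally stable if and only if $K\le4$.**

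Feedback can be non-specific in time, when one number appraises a whole bag of decisions. It can also be non-specific in space, when that number reaches many neurons which decided together.

The first case is well studied. For a perceptron with bags of $L$ patterns and a sufficiently large ratio $\lambda$ of the two learning rates, the coarse-grained analysis of [2] gives an error decaying with exponent $\min\{1/2,\,1/(2L\lambda)\}$. Structured patterns are treated in [3], and other reward schemes in [4].

For the two cases combined, the evidence has been favourable. Ref. [1] raises the question with the majority vote as its example and then simulates a graded committee. A later coarse-grained study of committees [5] also reports perfect generalization above a threshold in $\lambda$. To our knowledge, neither the failure of the rule under a majority vote nor a limit on the size of a graded committee has been shown before.

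The model is as follows. Patterns $\xi$ are independent standard Gaussian vectors in $\mathbb R^N$, with $N\ge2K+2$ fixed. (Ref. [1] uses binary patterns and treats the potentials as Gaussian.) The teacher's weight vectors $B_1,\dots,B_K$ are orthonormal, and we take them as the first $K$ coordinate vectors. The student has non-zero weight vectors $J_1,\dots,J_K$. Put

$$u_k=J_k/|J_k|,\qquad h_k=u_k\cdot\xi,\qquad s_k=\operatorname{sign}h_k,\qquad t_k=\operatorname{sign}\xi_k. \tag{1}$$

In the *majority* committee $K$ is odd. The error $e(\xi)$ is 1 if $\sum s_k$ and $\sum t_k$ differ in sign, and 0 otherwise. In the *graded* committee, $e(\xi)=\frac12|\sum s_k-\sum t_k|$. The generalization error $\epsilon_G=\langle e\rangle$ is the average over a fresh pattern.

The committee rule is not displayed in [1]. We take it to be the perceptron rule of that paper, applied to each member with its own output as the post-synaptic factor. After each pattern $\xi^l$ of bag $q$,

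$$\text{I:}\qquad J_k\to J_k+\lambda\,s_k^l\,\xi^l. \tag{2}$$

At the end of the bag the student receives its average error $e_q$, and

$$\text{II:}\qquad J_k\to J_k-e_q\sum_{l=1}^L\omega_l\,\chi(h_k^l)\,s_k^l\,\xi^l. \tag{3}$$

The overall learning rate is absorbed in the scale of the $J_k$. As in [1], the independent variables $\omega_l$ equal 1 with probability $\rho$ and 0 otherwise. We have added a window: $\chi(h)=1$ for $|h|\le\delta$ and $\chi(h)=0$ otherwise, with $0<\delta\le\infty$. The AR-Hebb rule is the case $\delta=\infty$. All results below hold for arbitrary fixed $L\ge1$, $\lambda>0$ and $0<\rho\le1$.

**Theorem 1.** *For every odd $K\ge3$ there is a constant $c_K>0$, depending on $K$ alone, such that the majority committee trained with $\delta=\infty$ satisfies, from any initial weights and with probability one,*
$$\limsup_{q\to\infty}\epsilon_G(q)\ \ge\ c_K\min(1,\lambda).$$

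There is thus no threshold in $\lambda$ above which learning becomes perfect. The theorem includes $L=1$, where the feedback is immediate. It also includes a student that starts as an exact copy of the teacher.

The mechanism is simple. Close to the teacher, errors occur mostly on votes decided by one member, so that $\sum s_k=\pm1$. Unlearning such a pattern changes the total cross-overlap $\sum_{k\ne i}J_k\cdot B_i$ in proportion to
$$\sum_k s_k\xi_k-\Big(\sum_k s_k\Big)\Big(\sum_k\xi_k\Big)\ \approx\ \sum_k|\xi_k|\mp\sum_k\xi_k\ \ge\ 0 .$$
The members are punished when they disagree with each other, and so they grow alike. This alone does not prove the theorem, because the cross-overlap could rise to zero from below. Most of the proof is spent showing that this has probability zero.

This bias differs from known difficulties with a global reward. Stochastic neurons using the rule of Williams [6] follow the true gradient on average, although learning deteriorates in large populations [7]. Reward-modulated Hebb rules can also have an unsupervised bias, which is removed by subtracting the mean reward [8]. Here a baseline has no effect on the mean direction of rotation, since $\langle s_k\xi\rangle$ is parallel to $J_k$.

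A natural remedy is to correct only those members that were nearly undecided. The idea goes back to the least-action algorithm [9, 10], and the window in (3) implements it without communication between members. To say how narrow the window must be, call the teacher *stable* if the following holds for every $\eta>0$. Whenever the $u_k$ start sufficiently close to the $B_k$, and the $J_k$ have a common and sufficiently large length, then with probability at least $1-\eta$ we have $|u_k-B_k|\le\eta$ at all times and $\epsilon_G\to0$.

**Theorem 2.** *Consider the majority committee with $K\ge3$, and let*
$$\gamma_c=\frac\pi4\sqrt{\frac\pi2-1}=0.593\ldots$$

*(a) There is an absolute constant $c>0$ such that the teacher is stable whenever $\delta\le c/\sqrt K$.*

*(b) Let $0<\gamma<\gamma_c<\gamma'$ and $K\ge K_0(\gamma,\gamma')$. The teacher is stable if $\delta\le\gamma/\sqrt K$, and is not stable if $\delta\ge\gamma'/\sqrt K$.*

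*(c) If $K$ exceeds an absolute constant and $\delta\ge1.04/\sqrt K$, the conclusion of Theorem 1 holds, with a constant depending on $K$ and $\delta$.*

At the threshold, a replayed pattern is unlearnt by about $0.47\sqrt K$ of the $K$ members.

In the graded committee an error does not require a close vote, so the mechanism above is absent. A weaker interference remains.

**Theorem 3.** *For the graded committee with $\delta=\infty$, the teacher is stable if and only if $K\le4$.*

This gives local support to the simulations of [1], and shows that the stability behind them extends by exactly one member.

To summarize, the length of the delay plays no role in local stability in this model, while the number of members sharing the blame is decisive. Our positive results are local, and we do not prove convergence from a random start. Between the constants $\gamma_c$ and $1.04$, and for graded committees with $K\ge5$, we prove instability but not almost sure failure. Time-dependent learning rates are not covered.

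## *Elements of the analysis*

Write $m=\sqrt{2/\pi}$, $\beta=1-m^2$ and $\mathbf 1=\sum_kB_k$. Note that $\beta<m^2$. The change over one bag is denoted by $\Delta$, and expectation given the preceding bags by $\mathsf E$. Constants with a subscript $K$ depend only on $K$ and $\delta$. Unless stated otherwise, other constants may depend on all parameters of the model.

Besides standard martingale inequalities we use two convergence theorems.

- (M) A martingale with square-integrable increments converges almost surely where the sum of its conditional variances is finite. Elsewhere it is almost surely of smaller order than that sum.
- (RS) [11] Let non-negative adapted sequences satisfy $\mathsf EX_{q+1}\le(1+a_q)X_q+b_q-c_q$. Almost surely on the event $\sum(a_q+b_q)<\infty$, the sequence $X_q$ converges and $\sum c_q<\infty$.

**The effect of one bag.** Within a bag each $J_k$ moves by at most $\Xi=(1+\lambda)\sum_l|\xi^l|$, which has moments of all orders. Suppose $r=\min_k|J_k|\ge1$. Each potential differs by at most $2\Xi^2/r$ from the value computed with the weights frozen at the start of the bag. The actual and frozen updates therefore coincide, unless $\Xi^2>r^{1/8}$ or a frozen potential is within $2r^{-7/8}$ of $0$ or $\pm\delta$. This exception has probability $O(r^{-7/8})$. By Hölder's inequality and the independence of the patterns,

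$$\mathsf E\Delta J_k=g\,u_k-\rho D_k+O(r^{-3/4}), \tag{4}$$

where
$$g=L\lambda m-\rho(L-1)\,\epsilon_G\,\langle|h_k|\chi(h_k)\rangle,\qquad D_k=\langle e\,s_k\,\chi(h_k)\,\xi\rangle .$$

In these averages we may project $\xi$ onto the span of all $2K$ weight vectors. The length of the projection is independent of $e$, so $|D_k|\le\sqrt{2K}\,\epsilon_G$. Hence

$$\mathsf E\Delta|J_k|=L\lambda m+O_K(L\epsilon_G)+O(r^{-3/4}). \tag{5}$$

Moving the $u_k$ by $\eta$ changes signs and windows only on a set of weight $O(\eta)$. Thus $g$ and $D_k$ are Lipschitz functions of the directions.

**The neighbourhood of the teacher.** Let $\Pi_k$ be the projection orthogonal to $B_k$. Put $v_k=\Pi_ku_k$ and $|v|^2=\sum|v_k|^2$.

For the majority committee, let $\langle\cdot\rangle_j$ be the average conditional on $\xi_j=0$ and on the tie $\sum_{i\ne j}t_i=0$. Let $\kappa$ be the probability of this tie divided by $\sqrt{2\pi}$. For the graded committee, condition only on $\xi_j=0$ and put $\kappa=1/\sqrt{2\pi}$. Near the teacher,

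$$\epsilon_G=O_K(|v|),\qquad \Pi_kD_k=-\kappa F_k(v)+O_K(|v|^2), \tag{6}$$

$$F_k(v)=-\big\langle(v_k\cdot\xi)\,\xi\big\rangle_k-\sum_{j\ne k}\big\langle|v_j\cdot\xi|\;t_k\,\chi(\xi_k)\,\Pi_k\xi\big\rangle_j . \tag{7}$$

To see this, work in the span of the weight vectors, where $|h_j-\xi_j|\le2|v||\xi|$. Each of the events $s_j\ne t_j$ and $\chi(h_j)\ne\chi(\xi_j)$ confines $\xi_j$ to within $2|v||\xi|$ of $0$ or $\pm\delta$. Two such events with different indices occur together with weight $O_K(|v|^2)$. The same bound holds for $s_k\neq t_k$ together with $\chi(h_k)=0$.

Up to this error, $e$ is the sum over $j$ of the indicator of $s_j\ne t_j$, multiplied in the majority case by the indicator of the tie. Given the other coordinates, $s_j\ne t_j$ means that $\xi_j$ lies between $0$ and $-v_j\cdot\xi/(u_j\cdot B_j)$. To leading order this interval has Gaussian mass $|v_j\cdot\xi|/\sqrt{2\pi}$, and on it $s_j=\operatorname{sign}(v_j\cdot\xi)$. This proves (6).

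Now define
$$p=\frac{\rho\kappa}{L\lambda m},\qquad \varepsilon_q=\max_k\Big|\frac{J_k}{L\lambda m\,q}-B_k\Big| .$$
Expanding $J_k/|J_k|$ to first order, with remainder $O(\Xi^2/r^2)$, we obtain for small $\varepsilon_q$ and large $q$

$$\mathsf E\Delta v=\frac pq\Big[F(v)+O_K(\varepsilon_q|v|)\Big]+O(q^{-7/4}),\qquad|\Delta v|\le C\,\Xi/q. \tag{8}$$

We call $\dot J_k=gu_k-\rho D_k$ the *mean flow*. By uniqueness of its solutions, it preserves the *symmetric states* $J_k=aB_k+b\mathbf 1$. Their directions form a curve through the teacher.

**Lemma 1.** *(a) If $v\cdot F(v)\le-c|v|^2$ for all $v$ and some $c>0$, the teacher is stable.*

*(b) If the mean flow points away from the teacher on an arc of the symmetric curve that begins at the teacher, the teacher is not stable.*

*Proof.* (a) Let the initial length be $r$, and start the clock at $q_0=\lceil r/(L\lambda m)\rceil$. Choose $\eta_2$ so small that for $\varepsilon_q\le\eta_2$, (8) gives
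$$\mathsf E\Delta|v|^2\le-cp\,|v|^2/q+Cq^{-7/4}.$$
Stop when $|v|>\eta_1$ or $\varepsilon_q>\eta_2$. By the maximal inequality for supermartingales, the first kind of stop has probability at most $(|v(q_0)|^2+C'q_0^{-3/4})/\eta_1^2$.

As $r\to\infty$, both $\Xi$ and the accumulated martingale part of $|J_k|$ are $o(q)$ uniformly in $q\ge q_0$, in probability. For the latter, apply Kolmogorov's inequality on dyadic blocks. So (5) gives $\varepsilon_q\le C\eta_1+o(1)$ as long as $|v|\le\eta_1$. For small $\eta_1$, stopping with $|v|\le\eta_1$ therefore has vanishing probability. If the process never stops, (RS) shows that $|v|^2$ converges and $\sum|v|^2/q<\infty$. Hence $v\to0$.

(b) Near the teacher, the common length in the mean flow grows at a rate between two positive constants, so $\int dq/|J_k|$ diverges. From any point of the arc close to the teacher, the flow thus reaches a fixed angular distance in finite time. By (4) and the inequalities of Doob and Gronwall, $J/r$ follows the mean flow on bounded intervals of $q/r$, with probability tending to one as $r\to\infty$. ∎

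**Split votes.** Until Illustration 2 we consider the majority committee. Conditional on the tie, two different signs have correlation $-1/(K-2)$, and the magnitudes remain independent. For distinct indices $i,i',j\le K$,

$$\langle\xi_i^2\rangle_j=1,\qquad\langle\xi_i\xi_{i'}\rangle_j=-\frac{m^2}{K-2},\qquad\langle\xi_i\,(\mathbf 1\cdot\xi)\rangle_j=\beta. \tag{9}$$

The cross-overlap $\Lambda(v)=\sum_k\mathbf 1\cdot v_k$ therefore satisfies

$$\Lambda(F(v))=-\beta\Lambda(v)+\sum_jH_j(v_j),\qquad H_j(x)=-\sum_{k\ne j}\big\langle|x\cdot\xi|\,t_k\chi(\xi_k)\,(\mathbf 1-B_k)\cdot\xi\big\rangle_j . \tag{10}$$

The property we need is the following.

> **(H)** For every non-zero $x\perp B_j$ we have $H_j(x)>0$ and $H_j(x)\ge m^2|\mathbf 1\cdot x|$. The second inequality is strict if $x$ is not in the span of the teacher.

**Lemma 2.** *Property* (H) *holds for $\delta=\infty$ and every odd $K\ge3$.*

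*Proof.* Since $\sum_{k\ne j}t_k=0$, we have $H_j(x)=\langle|x\cdot\xi|\,W\rangle_j$ with $W=\sum_{k\ne j}|\xi_k|$. This is positive. By symmetry, the vector $\langle\xi\operatorname{sign}(\mathbf 1\cdot\xi)W\rangle_j$ is a multiple of $\mathbf 1-B_j$. Hence
$$H_j(x)\ \ge\ \big|\big\langle(x\cdot\xi)\operatorname{sign}(\mathbf 1\cdot\xi)\,W\big\rangle_j\big|=\frac{|\mathbf 1\cdot x|}{K-1}\,\big\langle|\mathbf 1\cdot\xi|\,W\big\rangle_j .$$
If $x$ is not in the teacher's span, $(x\cdot\xi)(\mathbf 1\cdot\xi)$ takes both signs with positive probability, and the inequality is strict.

Now fix the signs. The $a_i=|\xi_i|$ are independent, with density $m\,e^{-a^2/2}$ and mean $m$. For $f(a)=|\sum_{i\ne j}t_ia_i|$, integration by parts gives
$$\langle a_if\rangle=\langle\partial_if\rangle+m\,\langle f|_{a_i=0}\rangle .$$
The derivatives sum to zero because $\sum_{i\neq j} t_i=0$. Jensen's inequality gives $\langle f|_{a_i=0}\rangle\ge m$, because the remaining signs sum to $\pm1$. Thus $\langle|\mathbf 1\cdot\xi|W\rangle_j\ge(K-1)m^2$. ∎

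**Proof of Theorem 1.** We allow any $\delta$ for which (H) holds. Since $\beta<m^2$, (10), (H) and homogeneity give

$$\Lambda(F(v))\ge c_K|v|,\qquad\Phi(v):=\Lambda(F(v))+\Lambda(v)\ge0. \tag{11}$$

Moreover $\Phi(v)=0$ only if every $v_k$ lies in the teacher's span.

*Step 1: reduction to the neighbourhood of the teacher.* The teacher's output jumps across an open part of each hyperplane $B_j^\perp$. A student with $\epsilon_G=0$ must therefore have a member along $\pm B_j$ for every $j$, and the direction of the jump selects the plus sign. Rotations fixing the teacher bring any student into a fixed space of dimension $2K$. By compactness, small $\epsilon_G$ forces the $u_k$ close to a permutation of the $B_k$, uniformly in $N$.

Consider the event $\limsup\epsilon_G<c\min(1,\lambda)$, with $c$ small. We claim that on it all lengths $|J_k|$ tend to infinity almost surely. Suppose the student is close to the teacher and $|J_k|\le r_0$. With a fixed positive probability, all patterns of the next bag lie within distance 1 of $M\mathbf 1$, where $M$ is large in terms of $r_0$ and $\lambda$. Then all votes are $+1$ and $e_q=0$. Phase I turns $J_k$ almost parallel to $\mathbf 1$, far from every $B_j$. The conditional Borel–Cantelli lemma proves the claim.

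By (5) and (M), $|J_k|/(L\lambda mq)$ is eventually within $C_Kc$ of 1. The steps of $u_k$ tend to zero, so the permutation eventually stays fixed, and we relabel the members accordingly. For any $\eta=\eta(K,\delta)>0$ we can thus choose $c=c(K,\delta)$ so that $\varepsilon_q\le\eta$ for all large $q$.

Fix a large $q_0$ and let $T$ be the first $q\ge q_0$ with $\varepsilon_q>\eta$. It suffices to show that $\mathsf P(T=\infty)=0$. Statements about limits below hold almost surely on $\{T=\infty\}$.

*Step 2: the errors are summable.* For small $\eta(K,\delta)$, (8) and (11) give
$$\mathsf E\Delta\Lambda\ge \frac{c_Kp}{2q}\,|v|-Cq^{-7/4}\qquad(q_0\le q<T).$$
The martingale part of $v$ has conditional variances $O(q^{-2})$, so it converges. Since $\Lambda$ is bounded, $\sum|v(q)|/q<\infty$. By (8), $v$ then converges, and its limit must be zero. Equation (5) and the martingale law of large numbers give
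$$\varepsilon_q\le C|v(q)|+\frac Cq\sum_{i<q}|v(i)|+o(q^{-1/4}).$$
Consequently

$$\varepsilon_q\to0,\qquad\sum_q\varepsilon_q/q<\infty. \tag{12}$$

We may therefore decrease $\eta$ and increase $q_0$ from now on, in a way that depends on all parameters. As $\eta\to0$ and $q_0\to\infty$, the increment $\Delta J_k$ approaches $\lambda\sum_lt_k^l\xi^l$ in conditional mean square, uniformly for $q_0\le q<T$.

*Step 3: $\Lambda$ can approach zero only from below.* Let $d_q=\Delta\Lambda-\mathsf E\Delta\Lambda$ for $q<T$. For $q\ge T$ let $d_q=\pm1/q$, with independent fair signs. Before $T$, the variable $q\,d_q$ is close in mean square to
$$\frac1{Lm}\sum_l\sum_{k\ne i}t_k^l\,\xi_i^l ,$$
which has positive variance. So $\mathsf Ed_q^2\ge c/q^2$ and $\mathsf Ed_q^4\le C/q^4$.

Given the history before bag $q$, the variable $S_q=\sqrt q\sum_{i\ge q}d_i$ is centred and has variance bounded below. By Burkholder's inequality its fourth moment is bounded. Hölder's inequality then bounds $\mathsf ES_q^+=\frac12\mathsf E|S_q|$ below. By the Paley–Zygmund inequality, there is $c_0>0$ such that $S_q>2c_0$ with conditional probability at least $c_0$.

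On $\{T=\infty\}$ we have
$$0=\lim\Lambda\ \ge\ \Lambda_q-Cq^{-3/4}+S_q/\sqrt q .$$
If $q$ is large and $\Lambda_q\ge-c_0/\sqrt q$, the conditional probability of $T=\infty$ is thus at most $1-c_0$. By Lévy's zero-one law, this probability tends to 1 on $\{T=\infty\}$. Hence

$$\Lambda_q<-c_0/\sqrt q\quad\text{for all large }q. \tag{13}$$

This step follows the pattern of Pemantle's non-convergence argument [12]. His theorem does not apply directly, because $F$ is not differentiable at the teacher.

*Step 4: an approach from below is fast.* Put $p'=\min(p,3/5)$ and $X_q=q^{p'}\Lambda_q^-$, where $\Lambda^-$ is the negative part. Consider a time $q<T$ at which the inequality in (13) holds. The fourth-moment bound on $\Delta\Lambda$ gives $\mathsf E\Lambda_{q+1}^+=O(q^{-5/2})$. Also $\Lambda(F(v))=\Lambda^-+\Phi(v)\ge c_K|v|$, so (8) yields
$$\mathsf E\Lambda_{q+1}^-\le\Lambda_q^--\frac pq\,(1-C\varepsilon_q)\big(\Lambda_q^-+\Phi(v)\big)+Cq^{-7/4}.$$
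Multiplying by $(q+1)^{p'}$, we get
$$\mathsf EX_{q+1}\le\Big(1+\frac{C\varepsilon_q}q\Big)X_q-\frac p{2q}\,\Phi(q^{p'}v)+Cq^{p'-7/4}.$$

Apply (RS), using (12) and absorbing the finitely many exceptional times into $b_q$. Then $X_q$ converges and $\sum\Phi(q^{p'}v)/q<\infty$. By (13), convergence of $X_q$ requires $p'\le1/2$. So $p=p'\le1/2$.

Along a subsequence, $\Phi(q^pv)\to0$. On it $q^p|v|\le C(X_q+\Phi(q^pv))$ is bounded. Every limit point of $q^pv$ along this subsequence is a zero of $\Phi$, and so lies in the teacher's span. Let $Z$ be the $K\times(N-K)$ matrix whose rows are the components of the $J_k$ orthogonal to that span, and let $|Z|$ be its Frobenius norm. We have shown that

$$p\le\tfrac12\qquad\text{and}\qquad\liminf_{q\to\infty}q^{p-1}|Z|=0. \tag{14}$$

*Step 5: the components outside the span cannot be so small.* We first show that for $q_0\le q<T$,

$$\mathsf E\Delta Z=AZ+O(q^{-3/4}),\qquad A=O(1/q),\qquad\operatorname{tr}A=\frac Kq\big(1-p+O(\varepsilon_q)\big), \tag{15}$$

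where the $K\times K$ matrix $A$ depends on the current state.

The function $e\,s_k\chi(h_k)$ is piecewise constant. By Gaussian integration by parts, $D_k$ is the sum of the normals of its hyperplanes of discontinuity, each weighted by the Gaussian surface integral of the jump. Normals $B_j$ do not contribute to $Z$. The coefficient $M_{kj}$ of $u_j$ is bounded. If $u_j=B_j$, row $j$ of $Z$ vanishes and its coefficient may be chosen freely.

Across $h_k=0$ the jump is 1 when the other student members are tied. Otherwise it vanishes unless $s_j\ne t_j$ for some $j\ne k$, which has conditional probability $O(|v|)$. Across $h_k=\pm\delta$ the jump vanishes unless there is an error, again with conditional probability $O(|v|)$. So $M_{kk}=\kappa+O(|v|)$, and (4) gives (15) with $A_{kj}=(gI-\rho M)_{kj}/|J_j|$.

Since only the trace of $A$ is known precisely, we follow a determinant, as in the theory of Wishart processes [13]. For $b\ge1$ put
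$$f(Z)=\tfrac12\log\det(ZZ^{\mathsf T}+bI),\qquad R=(ZZ^{\mathsf T}+bI)^{-1},\qquad\tau=\operatorname{tr}R\le K/b .$$
The gradient of $f$ is $RZ$, of norm at most $\sqrt\tau$. Its Laplacian is
$$(N-K)\tau-\tau\operatorname{tr}(RZZ^{\mathsf T})-\operatorname{tr}(R^2ZZ^{\mathsf T})\ \ge\ (N-2K-1)\,\tau\ \ge\ \tau .$$

To bound higher derivatives, note that $U=R^{1/2}(Z,\sqrt b\,I)$ has orthonormal rows, and that
$$f(Z+V)-f(Z)=\tfrac12\log\det\big[(U+V')(U+V')^{\mathsf T}\big],\qquad V'=R^{1/2}(V,0).$$
As $|V'|\le\sqrt\tau|V|$, the second and third derivatives are $O(\tau)$ and $O(\tau^{3/2})$, uniformly in $b$. Also
$$ZZ^{\mathsf T}\preceq2(Z+V)(Z+V)^{\mathsf T}+2|V|^2I,$$
so $\tau(Z+V)\le(2+2|V|^2)\,\tau(Z)$. The expected third-order Taylor remainder of $\Delta f$ is therefore $O(\tau/\sqrt b)$, and the conditional variance of $\Delta f$ is $O(\tau)$.

By the end of Step 2, the second-moment matrix of the entries of $\Delta Z$ is $L\lambda^2I+o(1)$. Taylor's formula now gives
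$$\mathsf E\Delta f\ge\operatorname{tr}A-b\operatorname{tr}(AR)-C\sqrt\tau\,q^{-3/4}+\Big(\tfrac12L\lambda^2-o(1)-C/\sqrt b\Big)\tau .$$
Choose $b$ large, then $\eta$ small and $q_0$ large. We obtain
$$\mathsf E\Delta f\ge\operatorname{tr}A+\tfrac14L\lambda^2\,\tau-Cq^{-3/2}.$$

By (M), the martingale part of $f$ either converges or is $o(\sum\tau)$. With (12) and (15), it follows that $f(Z)-K(1-p)\log q$ is bounded below. But $f(Z)\le\frac K2\log(|Z|^2+b)$. For $p\le1/2$ this gives $\liminf q^{p-1}|Z|>0$, contradicting (14). Hence $\mathsf P(T=\infty)=0$. ∎

**Proof of Theorem 2.** In this proof all constants are absolute, and all estimates are uniform in $N$ and $\delta$. For $x_j=0$ and $y_k=0$, define
$$X_{jk}(x,y)=-\big\langle|x\cdot\xi|\,t_k\chi(\xi_k)\,y\cdot\xi\big\rangle_j .$$
Then

$$v\cdot F(v)=-\sum_k\langle(v_k\cdot\xi)^2\rangle_k+\sum_{j\ne k}X_{jk}(v_j,v_k),\qquad H_j(x)=\sum_{k\ne j}X_{jk}(x,\mathbf 1-B_k). \tag{16}$$

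Put $n=\mathbf 1/\sqrt K$, and introduce the scalar product $(x,y)=x\cdot y-m^2(n\cdot x)(n\cdot y)$, with norm $\|x\|\ge\sqrt\beta\,|x|$. By (9), for $x_k=0$ the moment $\langle(x\cdot\xi)^2\rangle_k$ is at least $\beta|x|^2$ and equals $\|x\|^2+O(|x|^2/K)$.

*An exact representation.* The integrand of $X_{jk}$ is even in $\xi$, so we may condition on $t_k=-1$. The other $K-2$ signs then sum to $+1$. Choose one of the positive ones uniformly, and call its index $i$. This gives
$$\xi=\zeta+aB_i-a'B_k ,$$
with $i$ uniform. Given $i$, the three terms are independent and $a,a'$ are half-normal. The vector $\zeta$ is standard Gaussian, conditioned on $\zeta_i=\zeta_j=\zeta_k=0$ and on a tie among the remaining $K-3$ teacher signs.

The window contributes a factor $\nu=\langle\chi(\xi_k)\rangle\le m\delta$ and conditions $a'$ on $a'\le\delta$. Write the conditional mean of $a'$ as $\mu m$, so that $\mu\le\min(1,\delta/m)$. Put $z=ax_i-a'x_k$. Using the symmetry $\zeta\to-\zeta$, we find that $X_{jk}/\nu$ is the average over $i$ of

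$$Y_i=y_i\big\langle a\,|x\cdot\zeta+z|\big\rangle+\big\langle(y\cdot\zeta)\operatorname{sign}(z\;x\cdot\zeta)\min(|z|,|x\cdot\zeta|)\big\rangle . \tag{17}$$

*Part (a).* From (17), $|Y_i|\le C\big(|y_i||x|+(|x_i|+|x_k|)|y|\big)$. Hence
$$|X_{jk}(x,y)|\le C\nu\,\big(|x|/\sqrt K+|x_k|\big)|y| .$$
Write $v_{jk}=v_j\cdot B_k$. By Cauchy–Schwarz,

$$\sum_{j,k}|v_j||v_k|\le K|v|^2,\qquad\sum_{j,k}|v_{jk}||v_k|\le\sqrt K\,|v|^2 . \tag{18}$$

So $v\cdot F(v)\le-(\beta-C\delta\sqrt K)|v|^2$, and Lemma 1(a) applies.

*A Gaussian limit.* Let $x,y$ be unit vectors, and put $\sigma=K^{-1}+|x_i|+|x_k|+|y_i|+|y_j|$. We claim that as $\sigma\to0$, the pair $(x\cdot\zeta,\,y\cdot\zeta)$ is asymptotically centred Gaussian, with covariances given by $(\cdot,\cdot)$.

Take a standard Gaussian vector $\xi'$ on the coordinates other than $i,j,k$, and let $\Sigma$ be the sum of its $K-3$ teacher signs. Reversing $|\Sigma|/2$ of the majority signs, chosen uniformly, produces $\zeta$. Let $w$ be a bounded combination of $x$ and $y$, with mean $\bar w$ over these $K-3$ coordinates. Given $\Sigma$, the reversed set is uniform, so
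$$w\cdot\zeta=w\cdot\xi'-m\bar w\,\Sigma+\text{remainder}.$$
The remainder has mean square $O(\langle|\Sigma|\rangle/K)=o(1)$.

The main term is a sum of independent contributions, with $\bar w=O(K^{-1/2})$ and total variance $\|w\|^2+o(1)$. On the $O(\sqrt K)$ coordinates where $|w_l|>K^{-1/4}$ we may drop the contribution to $\Sigma$, at a cost $o(1)$ in mean square. These terms are then exactly Gaussian, as are those outside the teacher's span. The others satisfy Lindeberg's condition. This proves the claim.

Second moments are bounded, so expectations of linear growth converge too:
$$\langle|x\cdot\zeta|\rangle=m\|x\|+o(1),\qquad\langle(y\cdot\zeta)\operatorname{sign}(x\cdot\zeta)\rangle=m\frac{(x,y)}{\|x\|}+o(1).$$
Also $\mathsf P(|x\cdot\zeta|\le|z|)\to0$. By Hölder's inequality, replacing the minimum in (17) by $|z|$ costs $o(\sigma)$. Therefore

$$Y_i=m^2\Big[y_i\|x\|+(x_i-\mu x_k)\frac{(x,y)}{\|x\|}\Big]+o(\sigma). \tag{19}$$

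The error is always $O(\sigma)$, so for every $\eta>0$ it is at most $\eta\sigma+C_\eta\sigma^2$. Its average is thus $o(K^{-1/2})$ whenever the average of $\sigma^2$ is $O(1/K)$.

*Stability in part (b).* Let $\delta\le\gamma/\sqrt K$. In $X_{jk}(x,y)$, setting $y_j=0$ changes nothing, and setting $x_k=0$ changes the value by at most $C\nu\delta|x_k||y|$. By (18), the total change in (16) is $o(|v|^2)$. Deleting a coordinate increases $\|\cdot\|$ by at most a factor $1+o(1)$. After these deletions, averaging (19) over $i$ gives
$$X_{jk}(x,y)\le\frac{\nu m^2}{\sqrt K}\Big[|n\cdot y|\,\|x\|+|n\cdot x|\,\|y\|+o(|x||y|)\Big]\le(1+o(1))\frac{2\nu m^2}{\sqrt{\beta K}}\,\|x\|\|y\| .$$
Since $\nu\le m\delta$ and $\gamma_c=\sqrt\beta/(2m^3)$,
$$v\cdot F(v)\le-\big(1-\gamma/\gamma_c-o(1)\big)\sum_k\|v_k\|^2 .$$
Lemma 1(a) applies for large $K$.

*Instability in part (b), and part (c).* Take $y=(\mathbf 1-B_k)/\sqrt{K-1}$, for which $(x,y)=\beta\,n\cdot x+O(K^{-1/2})$. Averaging (19) over $i$ and $k$ gives
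$$H_j(x)=(1+o(1))\,K\nu m^2\Big[\|x\|+(1-\mu)\frac{\beta(n\cdot x)^2}{\|x\|}\Big].$$
This is positive for $x\ne0$. The bracket increases with $\|x\|$ in the range $\|x\|\ge\sqrt\beta|n\cdot x|$, so it is at least $(2-\mu)\sqrt\beta|n\cdot x|$.

Let $\delta\ge\gamma'/\sqrt K$. If $\delta\le K^{-1/4}$, then $\mu\to0$ and $\sqrt K\nu\ge m\gamma'-o(1)$. Otherwise $\sqrt K\nu\to\infty$. In both cases
$$H_j(x)\ge\big(\beta\gamma'/\gamma_c-o(1)\big)\,|\mathbf 1\cdot x| .$$
For $\gamma'>\gamma_c$, (10) gives $\Lambda(F(v))>0$ on the symmetric states with $\Lambda(v)>0$, and Lemma 1(b) applies.

For $\gamma'>1/(2m\sqrt\beta)=1.0395\ldots$ the coefficient exceeds $m^2$. Then (H) holds, and the proof of Theorem 1 gives part (c). ∎

We end with two illustrations. The second contains the proof of Theorem 3.

## *Illustration 1*

Take a majority committee of three, for which $p=\rho/(4L\lambda)$, in the symmetric state $v_k=x(\mathbf 1-B_k)$. For independent half-normal $a,a'$,
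$$H_j(\mathbf 1-B_j)=\langle|a^2-a'^2|\rangle=4/\pi .$$
So Lemma 2 holds with equality in this direction, and its constant cannot be improved. To leading order the mean flow is
$$\frac{dx}{d\log q}=p\Big[-\Big(1-\frac2\pi\Big)x+\frac2\pi|x|\Big].$$

For $x<0$ the deviation decays as $q^{-p}$, a power law like the perceptron's. For $x>0$ it grows as $q^{(4/\pi-1)p}$. The mean flow therefore has trajectories that learn perfectly, and a calculation confined to them would predict success. Steps 4 and 5 show that the actual process almost surely misses them.

## *Illustration 2*

For the graded committee with $\delta=\infty$, Gaussian integration by parts in (7) gives
$$F_k(v)=-v_k-\frac2\pi\sum_{j\ne k}\phi_{jk}\,\Pi_kv_j,\qquad\phi_{jk}=\arcsin\frac{v_{jk}}{|v_j|},$$
where terms with $v_j=0$ are omitted.

*The case $K\le4$.* Coordinates $j$ and $k$ do not contribute to $v_j\cdot v_k$, so
$$|v_j\cdot v_k|\le|v_j||v_k|\cos\phi_{jk}\cos\phi_{kj}.$$
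For $0\le\phi,\phi'\le\pi/2$ we have $(\phi+\phi')\cos\phi\cos\phi'\le\sin(\phi+\phi')\le1$. Hence
$$v\cdot F(v)\le-|v|^2+\frac2\pi\sum_{j<k}|v_j||v_k|\le-\Big(1-\frac{K-1}\pi\Big)|v|^2 ,$$
and Lemma 1(a) gives stability.

*The case $K\ge6$.* On the states $v_k=-x(\mathbf 1-B_k)$ with $x>0$,
$$F(v)=\Big[\frac2\pi(K-2)\arcsin\frac1{\sqrt{K-1}}-1\Big]v .$$
Since $\arcsin y\ge y$, the bracket is positive for $K\ge6$, and Lemma 1(b) applies.

*The case $K=5$.* Here the bracket is exactly zero, and we need the full mean flow. Write $B_j=\cos\psi_0\,n+\sin\psi_0\,f_j$, where $\cos\psi_0=1/\sqrt5$. The $f_j$ are unit vectors orthogonal to $n$, with mutual products $-1/4$. Let $b_j(\phi)=\cos\phi\,n+\sin\phi\,f_j$, and take $u_k=b_k(\psi)$ with $\psi=\psi_0+\theta$ and small $\theta>0$.

Each $u_j$ is a positive multiple of $B_j-yn$ with $y>0$. All disagreements on a pattern therefore have the same sign, and
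$$e=\tfrac12\operatorname{sign}(n\cdot\xi)\sum_j(t_j-s_j).$$
The angular velocity $\dot\theta$ is a positive multiple of $-(2/m)\,b_k'(\psi)\cdot D_k$. The term $j=k$ contributes $-\sin\theta$.

For the other terms we integrate by parts. For linearly independent unit vectors $a,b,c$,
$$\big\langle\operatorname{sign}(a\cdot\xi)\operatorname{sign}(b\cdot\xi)\operatorname{sign}(c\cdot\xi)\,\xi\big\rangle=\frac{2m}\pi\sum_{\rm cyclic}a\,\arcsin r_{bc|a},$$
where $r_{bc|a}$ is the correlation of $b\cdot\xi$ and $c\cdot\xi$ given $a\cdot\xi=0$. Apply this to $n$, $u_k$ and $b_j(\phi)$. The term along $u_k$ is orthogonal to $b_k'(\psi)$. The term along $n$ does not depend on $\phi$, and cancels between $t_j$ and $s_j$. What remains is
$$\dot\theta\ \propto\ -\sin\theta+\frac8\pi\big[G(\psi_0,\psi)-G(\psi,\psi)\big],$$
$$G(\phi,\psi)=\Big(\sin\psi\cos\phi+\tfrac14\cos\psi\sin\phi\Big)\arctan\frac{4\cos\psi\sin\phi+\sin\psi\cos\phi}{\sqrt{15}\,\sin\psi}.$$

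At $\phi=\psi=\psi_0$ the derivatives are
$$G_\phi=-\frac\pi8,\qquad G_{\phi\phi}=-\frac\pi{12}-\frac{\sqrt3}8,\qquad G_{\phi\psi}=-\frac\pi{12}+\frac{\sqrt3}4 .$$
The square bracket equals $-\theta G_\phi-\theta^2(G_{\phi\psi}+\frac12G_{\phi\phi})+O(\theta^3)$. Therefore
$$\dot\theta\ \propto\ \Big(1-\frac{3\sqrt3}{2\pi}\Big)\theta^2+O(\theta^3).$$
The coefficient is $0.173\ldots>0$, so Lemma 1(b) applies. This completes the proof of Theorem 3. ∎
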